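# Optimal Membership Probabilities for Mixtures of Generators That Can Only Be Sampled

Claude

*Autonomous unpublished manuscript*

## Abstract

EM-type algorithms for mixtures of implicit generative models compute membership probabilities from generated samples. An exact E-step leaves a correct mixture unchanged, whereas a sample-based one systematically moves mass between its components. We determine how small this bias can be, in Maximum Mean Discrepancy (MMD), with $l$ samples per generator and no assumption on the generators. For every bounded kernel, the answer is given by the Kolmogorov widths of its feature map, up to a factor $\log^2 l$. On a ball in $\mathbb R^d$, the exact order is $1/l$ for the Gaussian kernel and $l^{-1/2-1/(2d)}$ for the energy distance. Both improve on the $l^{-1/2}$ guarantee available from kernel multiaccuracy. The upper bounds are attained by an explicit cascade of clipped ridge regressions, which erases the label of a point while nearly preserving its correlation with every feature.

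## 1 Introduction

The BIRD algorithm of Faul et al. (2026) trains a mixture of generators $Q_1,\dots,Q_J$ whose likelihoods are intractable. At each iteration it draws $l$ samples from every generator and converts them into membership probabilities $m_j(x)$. It then retrains generator $j$ on the data weighted by $m_j$. The conversion uses the inverse Energy score, and its cost is the bottleneck of the method. The accompanying theory concerns fixed clusters and does not cover this step.

The exact E-step has a basic consistency property. If the data follow the current mixture $P=\sum_j\pi_jQ_j$, then weighting $P$ by the posterior probability of component $j$ returns exactly $\pi_jQ_j$. This suggests a question:

*How closely can memberships computed from $l$ samples per generator reproduce this property on average?*

Without regularity assumptions, the posterior cannot be estimated at any uniform rate. Even the kernel mean embedding of one generator can be estimated only to accuracy $l^{-1/2}$. Nevertheless, the bias can be much smaller than $l^{-1/2}$, as Table 1 shows.

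| Kernel | Smallest worst-case bias |
|---|---|
| Gaussian, on a ball in $\mathbb R^d$ | $\Theta(1/l)$ |
| Energy, on a ball in $\mathbb R^d$ | $\Theta(l^{-1/2-1/(2d)})$ |
| Gaussian, on all of $\mathbb R^d$ | $\Theta(l^{-1/2})$ |
| Worst kernel of rank $D$, $2\le D\le l$ | $\Theta(\sqrt D/l)$ |

Table 1: Minimax bias for fixed $J$, dimension and bandwidth. The bias of the inverse Energy score rule does not tend to zero (Example 3.2).

The paper makes three contributions.

1. We characterize the minimax bias for every bounded kernel up to a squared logarithm, and up to constants in all the cases of Table 1.
2. We construct a rule attaining these bounds. Once built, it needs at most $l$ kernel evaluations per data point.
3. We prove a deterministic leave-one-out inequality for clipped ridge regression. It also yields a leave-one-out version of the Euclidean vector balancing theorem, with the optimal error $O(\sqrt D)$.

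## 2 Related work

Banijamali et al. (2017) and Faul et al. (2026) obtain memberships by normalizing similarity scores. We instead fit them to labelled generated samples, as in the wake–sleep algorithm (Hinton et al., 1995).

Our criterion is multiaccuracy (Hébert-Johnson et al., 2018) over the unit ball of a reproducing kernel Hilbert space (RKHS), averaged over the training sample. The online algorithms of Vovk (2007) and Dwork et al. (2024) give $O(l^{-1/2})$ after online-to-batch conversion. This is the best earlier guarantee we know of for probability-valued predictors under arbitrary distributions. Recent minimax results on multicalibration, such as Collina et al. (2026), measure the error conditionally on the sample, so they include sampling noise.

The closest work is Venn multicalibration (van der Laan & Alaa, 2025). For a finite-dimensional class, it refits the model with the test point included, once for each possible label. The fit using the true label is exactly unbiased, but it cannot serve as a membership because that label is unknown. Gibbs et al. (2023) use the same refitting idea for the coverage of prediction sets. With $D$ features they obtain an error of order $D/l$, and zero after randomization. For memberships, our lower bound rules out zero error. We borrow the refitting idea and iterate it until the dependence on the label disappears.

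| Method | Output | Bias guarantee |
|---|---|---|
| Faul et al. (2026) | probabilities | none |
| Vovk (2007); Dwork et al. (2024) | probabilities | $O(l^{-1/2})$ |
| van der Laan & Alaa (2025) | set of predictions | zero for an unknown element (finite rank) |
| This paper | probabilities | minimax rates of Table 1 |

Table 2: Comparison with the closest methods.

Several other ingredients have precedents. Our quadratic program is a regularized form of kernel mean matching (Huang et al., 2006), and its analysis starts from the usual stability argument (Bousquet & Elisseeff, 2002). The multiscale structure is inspired by partial colouring (Spencer, 1985). Our complexity measure resembles the spectral bounds for discrepancy and privacy of Nikolov et al. (2013). The reduction to two labels is a tournament in the sense of Beygelzimer et al. (2009).

## 3 The bias of sample-based memberships

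Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Write $\phi(x)=k(x,\cdot)$ and $\mu(\nu)=\int\phi\,d\nu$, so that $\mathrm{MMD}_k(P,Q)=\|\mu(P)-\mu(Q)\|$. The measure with density $g$ relative to $P$ is denoted by $gP$.

Our main examples, on the unit ball of $\mathbb R^d$, are

$$k_G(x,y)=e^{-|x-y|^2/(2\sigma^2)},\qquad k_E(x,y)=\tfrac12+\tfrac14\big(|x|+|y|-|x-y|\big).$$

Faul et al. evaluate their generators with $k_G$. Their memberships are tied to $k_E$, for which $2\|\phi(x)-\mu(Q)\|^2$ is the Energy score of $Q$ at $x$.

**Membership rules.** Fix $J\ge2$. A rule receives the weights $\pi$ and $l$ independent samples from each $Q_j$, and it may randomize. It returns measurable functions $m_1,\dots,m_J\ge0$ with $\sum_jm_j=1$. With $P=\sum_j\pi_jQ_j$, define

$$\mathrm{Bias}(m)=\sup_{\pi,Q_1,\dots,Q_J}\ \sum_{j=1}^J\big\|\mathbb E\,\mu(m_jP)-\pi_j\mu(Q_j)\big\|,\qquad b_l=\inf_m\mathrm{Bias}(m).$$

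The supremum ranges over all weights and all probability distributions on $\mathcal X$.

**Remark 3.1.** *Bias is the error that survives slow training.* Consider the idealized update $\nu_j^{t+1}=(1-\eta)\nu_j^t+\eta\,m_j^tP$ of the weighted components $\nu_j=\pi_jQ_j$, with fresh samples at each iteration. If $\sum_j\nu_j^0=P$, this identity persists, and

$$\mathbb E\sum_j\|\mu(\nu_j^M)-\mu(\nu_j^0)\|\le\eta M\,\mathrm{Bias}(m)+\eta\sqrt{JM}.$$

The conditional means of the increments give the first term. The centred increments are martingale differences whose variances sum over $j$ to at most $\eta^2$, which gives the second. For a fixed amount of training $\eta M$, the second term vanishes as $\eta\to0$.

**Example 3.2.** *Normalized similarity scores remain biased.* On $[-1,1]$, take equal weights, $Q_1$ uniform on $[-1,-\frac12]$ and $Q_2$ uniform on $[\frac12,1]$. Suppose $m_j\propto\pi_js_j$, where each score $s_j(x)$ converges almost surely to a positive finite limit as $l\to\infty$. This holds for the inverse Energy score. Then $\mathbb Em_j(x)\to\bar m_j(x)\in(0,1)$. For both kernels above, the function $g=\phi(1)-\phi(-1)$ has the sign of $x$, so

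$$\big\langle g,\ \mathbb E\mu(m_1P)-\tfrac12\mu(Q_1)\big\rangle\longrightarrow\tfrac12\int g\bar m_1\,dQ_2-\tfrac12\int g\bar m_2\,dQ_1>0.$$

### 3.1 Minimax bias and Kolmogorov widths

The Kolmogorov widths of the feature map are

$$w_r=\inf_{\dim L\le r}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),L),\qquad r\ge0,$$

where $L$ ranges over linear subspaces of $\mathcal H$. They satisfy $1\ge w_0\ge w_1\ge\cdots$. The following assumption concerns only the kernel.

**Assumption 3.3.** *For some $\alpha>0$ and $1\le K\le l$, we have $w_r\le(K/(r+1))^\alpha$ for all $0\le r<l$.*

Set

$$\Psi_\alpha(u)=\begin{cases}u^{1/2-\alpha},&\alpha<1/2,\\ \log^2(eu),&\alpha=1/2,\\ 1,&\alpha>1/2.\end{cases}$$

Throughout, $C$ is an absolute constant and $C_\alpha$ depends only on $\alpha$.

**Theorem 3.4.**

*(a) Under Assumption 3.3, the rule of Section 4 satisfies*

$$\mathrm{Bias}(m)\le C_\alpha J^{5/2+\alpha}\,\frac{\sqrt K}{l}\,\Psi_\alpha(l/K).$$

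*(b) Every rule, even one that is also given $P$, satisfies*

$$\mathrm{Bias}(m)\ge\frac1{64\,l}\max_{1\le r\le l}\sqrt r\,w_r.$$

Part (b) also covers rules that assign all the data points jointly, since the dataset can be simulated from $P$. The two bounds nearly match for every kernel of rank at least two, that is, whenever $w_1>0$.

**Corollary 3.5.** *Let $K_l$ be the maximum of $1$ and the numbers $(r+1)w_r^2$ for $1\le r<l$. Then*

$$\frac{w_1}{91}\,\frac{\sqrt{K_l}}l\ \le\ b_l\ \le\ CJ^3\,\frac{\sqrt{K_l}}l\,\log^2\frac{el}{K_l}.$$

Both statements are proved in Appendix C.

## 4 The cascade rule

The construction has two steps. The first treats a binary label, and the second adds the generators one at a time.

### 4.1 Step 1: erasing a binary label

**Clipped ridge regression.** Write $[s]=\min\{1,\max\{0,s\}\}$. Fix a measurable $c:\mathcal X\to[0,1]$ and put $\psi=c\phi$. Consider triples $(v_i,q_i,y_i)_{i\le N}$, where $v_i\in\psi(\mathcal X)$ and the offsets $q_i$ and targets $y_i$ lie in $[0,1]$. For $\lambda>0$, their *fit* is the solution $f\in\mathcal H$ of

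$$\lambda f=\sum_i(y_i-u_i)v_i,\qquad u_i=[q_i+\langle f,v_i\rangle].\tag{1}$$

The fit exists and is unique, because (1) is the stationarity condition of the strongly convex function

$$\frac\lambda2\|f\|^2+\sum_i\int_0^{\langle f,v_i\rangle}\big([q_i+s]-y_i\big)\,ds.$$

Equivalently, $u$ minimizes $\sum_i(u_i-q_i)^2+\lambda^{-1}\|\sum_i(y_i-u_i)v_i\|^2$ over $[0,1]^N$. The fit of an empty list is zero.

Let $f^{-i}$ be the fit without triple $i$. Define the residuals and the leave-one-out discrepancies by

$$\rho_i=y_i-u_i,\qquad e_i=u_i-[q_i+\langle f^{-i},v_i\rangle].$$

Let $R(t)=\min\{r\ge0:w_r^2\le t\}$, with $\min\emptyset=\infty$.

**Lemma 4.1.** *For all triples and all $\lambda>0$,*

$$\sum_i\rho_i^2+2\lambda\|f\|^2\le\sum_i(y_i-q_i)^2,\tag{2}$$

$$\sum_ie_i^2\le\frac1{16}\sum_i\rho_i^2+350\sum_{s\ge0}R(2^{s-4}\lambda).\tag{3}$$

Clipping removes the curvature on which the usual leverage formulas rely. The proof, in Appendix A, shows that a point with a large discrepancy must have its fitted value away from both $0$ and $1$. Such points supply curvature to one another, so there cannot be many of them.

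**The cascade.** We maintain two functions. The *soft label* $y_t(x,z)$ may use the true label $z$, while the *prediction* $q_t(x)$ may not. Each stage nearly preserves $\mathbb E[y_t(X,Z)\psi(X)]$ and halves our bound on the $L^2$ distance between the two functions.

Set $T=\lceil\log_2l\rceil$, $\tau=\log_4(l/K)$ and $A=2800/(1-2^{-1/(2\alpha)})$. For $0\le t<T$, let

$$p_t=\frac16\left(\frac1{(1+t)^2}+\frac1{(1+|t-\tau|)^2}+\frac{\mathbf 1\{t\le\tau\}}{1+\tau}\right),\qquad n_t=\lfloor p_tl/J\rfloor,$$

$$\kappa_t=4^{-t}(n_t+1),\qquad\lambda_t=16\min\{1,(AK/\kappa_t)^{2\alpha}\}.$$

The three terms in the parentheses sum over $t$ to at most $1.65$, $3.3$ and $1$, so $\sum_tn_t\le l/J$.

> **Algorithm 1: Binary cascade**
>
> **Input:** A weight function $c$ and $\lfloor l/J\rfloor$ labelled points $(X_i,Z_i)\in\mathcal X\times\{0,1\}$.
>
> Take disjoint consecutive batches $B_t$ of sizes $n_t$. Set $y_0(x,z)=z$ and $q_0(x)=1/2$.
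>
> **For** $t=0,\dots,T-1$:
>
> 1. Represent a labelled point $(x,z)$ by the triple $(\psi(x),q_t(x),y_t(x,z))$.
> 2. With parameter $\lambda_t$, let $f_t$ be the fit of $B_t$, and let $f_t^{x,z}$ be the fit of $B_t$ with $(x,z)$ appended.
> 3. Set $q_{t+1}(x)=[q_t(x)+\langle f_t,\psi(x)\rangle]$.
> 4. Set $y_{t+1}(x,z)=[q_t(x)+\langle f_t^{x,z},\psi(x)\rangle]$.
>
> **Return** $q_T$.

**Proposition 4.2.** *Suppose that Assumption 3.3 holds, and that a test pair $(X,Z)$ and the input pairs are exchangeable. Then*

$$\big\|\mathbb E[(q_T(X)-Z)\psi(X)]\big\|\le\beta:=C_\alpha J^{1/2+\alpha}\frac{\sqrt K}l\Psi_\alpha(l/K).$$

The proof is in Appendix B.

### 4.2 Step 2: adding the generators one at a time

Order the generators so that $\pi_1>0$, and start from $m_1^{(1)}=1$. For $j=2,\dots,J$, proceed as follows.

1. Create $\lfloor l/J\rfloor$ fresh labelled points. For each one, choose $i\le j$ with probability proportional to $\pi_i$, take an unused sample of $Q_i$, and label it $\mathbf 1\{i=j\}$.
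2. For each $a<j$, run Algorithm 1 on these points with $c=m_a^{(j-1)}$. Call the output $q^a$.
3. Set

$$m_a^{(j)}=m_a^{(j-1)}(1-q^a)\quad(a<j),\qquad m_j^{(j)}=\sum_{a<j}m_a^{(j-1)}q^a.\tag{4}$$

The rule is $m=m^{(J)}$. Its values are probability vectors, and it uses at most $l$ generated samples in total.

**Remark 4.3.** *Soft labels are evaluated only at generated points, whose labels are known.* For fixed $J$, building the rule takes $O(l\log l)$ convex quadratic programs, each with at most $l+1$ variables. This cost does not depend on the size of the dataset. Evaluating the rule at a data point uses only the fits $f_t$, and hence at most $l$ kernel evaluations.

## 5 Examples

### 5.1 Gaussian, energy and finite-rank kernels

**Corollary 5.1.** *Fix $J$, $d$ and $\sigma$.*

1. *For $k_G$ on the unit ball, $b_l\asymp1/l$.*
2. *For $k_E$ on the unit ball, $b_l\asymp l^{-1/2-1/(2d)}$.*
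3. *For $k_G$ on $\mathbb R^d$, $b_l\asymp l^{-1/2}$.*
4. *For $2\le D\le l$, the supremum of $b_l$ over kernels of rank $D$ is of order $\sqrt D/l$.*

Thus, on a ball, bias $\varepsilon$ requires $\Theta(\varepsilon^{-1})$ samples in Gaussian MMD and $\Theta(\varepsilon^{-2d/(d+1)})$ samples in energy distance.

### 5.2 Leave-one-out vector balancing

Classically, any vectors in the unit ball of $\mathbb R^D$ can be signed so that their sum has norm $O(\sqrt D)$, however many there are. Because Proposition 4.2 needs only exchangeability, it gives an analogue in which each coefficient must be guessed from the others, as in a hat-guessing game.

**Corollary 5.2.** *For any $v_1,\dots,v_N$ in the Euclidean unit ball of $\mathbb R^D$, there are functions $g_i:\{0,1\}^{N-1}\to[0,1]$ such that*

$$\Big\|\sum_{i=1}^N\big(g_i(z_{-i})-z_i\big)v_i\Big\|\le C\sqrt D\qquad\text{for every }z\in\{0,1\}^N.$$

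*The order $\sqrt D$ cannot be improved.*

Both corollaries are proved in Appendix D.

## 6 Discussion

Replacing likelihoods by samples in the E-step has an unavoidable cost, which is set by the geometry of the kernel. On a bounded domain, this cost is $\Theta(1/l)$ in the metric used to evaluate BIRD, however much the components overlap.

The guarantee concerns the average over generated samples when the mixture matches the data. It does not say that the memberships approximate the posterior, or that the full training procedure converges from an arbitrary start. We have not tested the rule empirically, and we have not optimized the constants or the dependence on $J$. For general kernels with the critical decay $w_r\asymp r^{-1/2}$, a factor $\log^2l$ remains between the bounds.

## A Proof of Lemma 4.1

**Inequality (2).** The value $u_i$ is the projection of $q_i+\langle f,v_i\rangle$ onto $[0,1]$, and $y_i\in[0,1]$. Hence $(q_i+\langle f,v_i\rangle-u_i)\rho_i\le0$. By (1),

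$$\lambda\|f\|^2=\sum_i\rho_i\langle f,v_i\rangle\le\sum_i\rho_i(u_i-q_i).$$

Squaring $y_i-q_i=\rho_i+(u_i-q_i)$ and summing gives (2).

**A stability identity.** Put $h_i=f-f^{-i}$ and $u_j^i=[q_j+\langle f^{-i},v_j\rangle]$. Subtract the equations (1) for the two fits and take the inner product with $h_i$:

$$\lambda\|h_i\|^2+\sum_{j\ne i}(u_j-u_j^i)\langle h_i,v_j\rangle=\rho_i\langle h_i,v_i\rangle.\tag{5}$$

Every term on the left is nonnegative, because clipping is monotone.

Suppose $e_i\neq0$. Then $\langle h_i,v_i\rangle$ has the sign of $e_i$, and $|\langle h_i,v_i\rangle|\ge|e_i|$. In particular $h_i\ne0$, so (5) shows that $\rho_i$ is nonzero and has the same sign. Both $u_i+\rho_i$ and $u_i-e_i$ belong to $[0,1]$, and they lie on opposite sides of $u_i$. Therefore

$$\min\{u_i,1-u_i\}\ge\min\{|\rho_i|,|e_i|\}.\tag{6}$$

**Dyadic classes.** The indices with $|e_i|\le|\rho_i|/4$ contribute at most the first term of (3). Every other index lies in one of the sets

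$$S_{a,s}=\{i:\ 2^{-a-1}<|e_i|\le2^{-a},\quad 2^{s-2}<|e_i/\rho_i|\le2^{s-1}\},$$

where $a,s\ge0$ are integers. We claim that

$$|S_{a,s}|\le260\,R(2^{s-4}\lambda).\tag{7}$$

Multiplying by $4^{-a}$ and summing then proves (3), since $260\cdot\frac43<350$.

Fix a nonempty $S=S_{a,s}$ and put $\theta=2^{-a-s-1}$. For $i\in S$ we have $|e_i|>\theta$ and $2\theta<|\rho_i|<8\theta$. By (6), $u_i\in[\theta,1-\theta]$, so these fitted values are not clipped. Thus, for $i,j\in S$, we have $u_j^i=[u_j-\langle h_i,v_j\rangle]$ and

$$(u_j-u_j^i)\langle h_i,v_j\rangle\ge|\langle h_i,v_j\rangle|\min\{|\langle h_i,v_j\rangle|,\theta\}.\tag{8}$$

Define $g_i=h_i/\langle h_i,v_i\rangle$ and the matrix $G=(\langle g_i,v_j\rangle)_{i,j\in S}$, whose diagonal entries equal one. From (5), (8) and $|\langle h_i,v_i\rangle|\ge|e_i|>\theta$, we obtain

$$\lambda\|g_i\|^2\le\frac{|\rho_i|}{|e_i|}\le2^{2-s},\qquad\sum_{j\in S\setminus\{i\}}|G_{ij}|\min\{|G_{ij}|,1\}\le\frac{|\rho_i|}\theta\le8.\tag{9}$$

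The second inequality gives $|G_{ij}|\le8$, and then $\sum_{j\ne i}G_{ij}^2\le64$. Hence $\|G\|_F^2\le65|S|$.

**A trace bound.** Let $r=R(2^{s-4}\lambda)$, which we may assume finite. For $w>w_r$, choose a subspace $L$ of dimension at most $r$ within distance $w$ of every $\phi(x)$. It is also within distance $w$ of every $v_j$, because $0\le c\le1$.

Write $v_j=v_j'+v_j''$ with $v_j'\in L$ and $v_j''\perp L$, and split $G=G'+G''$ accordingly. Let $\Pi$ be the orthogonal projection onto the row space of $G'$. Its rank is at most $r$, and $G'(I-\Pi)=0$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives

$$\begin{aligned}|S|=\operatorname{tr}G&=\operatorname{tr}(G\Pi)+\operatorname{tr}(G''(I-\Pi))\\&\le\|G\|_F\sqrt r+\Big(\sum_{i\in S}\|g_i\|^2\Big)^{1/2}\Big(\sum_{j\in S}\|v_j''\|^2\Big)^{1/2}\\&\le\sqrt{65|S|r}+|S|\,w\sqrt{2^{2-s}/\lambda}.\end{aligned}$$

Let $w\downarrow w_r$. Since $w_r^2\le2^{s-4}\lambda$, the last term becomes at most $|S|/2$. Hence $|S|\le260r$, which is (7). ∎

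## B Proof of Proposition 4.2

**The choice of $\lambda_t$.** We first check that

$$350\sum_{s\ge0}R(2^{s-4}\lambda_t)\le\kappa_t/8.\tag{10}$$

If $\lambda_t=16$, every term vanishes because $w_0\le1$. Otherwise, put $\xi=2^{-s/(2\alpha)}\kappa_t/A$. Since $\kappa_t\le2l$, we have $0<\xi\le l$. Assumption 3.3 at $r=\lceil\xi\rceil-1$ gives

$$w_r^2\le(K/\xi)^{2\alpha}=2^{s-4}\lambda_t.$$

Thus $R(2^{s-4}\lambda_t)\le\xi$. Summing the geometric series and using the definition of $A$ proves (10).

**One stage.** Abbreviate $Y_t=y_t(X,Z)$ and $N_t=n_t+1$. We prove by induction that

$$\mathbb E(Y_t-q_t(X))^2\le4^{-t}.\tag{11}$$

This is clear for $t=0$. The functions $y_t$ and $q_t$ depend only on the batches before $B_t$. Conditionally on those batches, the test pair and the pairs in $B_t$ are exchangeable.

Apply Lemma 4.1 to their $N_t$ triples. By exchangeability and (11), the right side of (2) has expectation at most $\kappa_t$. For the test triple, the definitions in Algorithm 1 give

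$$\rho=Y_t-Y_{t+1},\qquad e=Y_{t+1}-q_{t+1}(X).$$

The fit is symmetric in the triples. Hence (2), (3) and (10) yield

$$\mathbb E(Y_{t+1}-q_{t+1}(X))^2=\frac1{N_t}\mathbb E\sum_ie_i^2\le\Big(\frac1{16}+\frac18\Big)\frac{\kappa_t}{N_t}\le4^{-t-1},$$

which completes the induction.

The same symmetry, together with (1), (2) and Jensen's inequality, gives

$$\Delta_t:=\big\|\mathbb E[(Y_t-Y_{t+1})\psi(X)]\big\|=\frac{\lambda_t\|\mathbb Ef\|}{N_t}\le\frac{\sqrt{\lambda_t\kappa_t}}{N_t}.\tag{12}$$

**Summing the stages.** Since $Y_0=Z$, telescoping and (11) show that

$$\big\|\mathbb E[(Z-q_T(X))\psi(X)]\big\|\le\sum_{t<T}\Delta_t+2^{-T},$$

and $2^{-T}\le1/l$. By (12) and the definitions of $\lambda_t$ and $\kappa_t$,

$$\Delta_t\le4\min\big\{2^{-t}N_t^{-1/2},\ (AK)^\alpha2^{-(1-2\alpha)t}N_t^{-1/2-\alpha}\big\}.$$

Substituting $N_t\ge p_tl/J$ and $2^{-t}=2^{\tau-t}\sqrt{K/l}$, we get

$$\Delta_t\le C_\alpha J^{1/2+\alpha}\frac{\sqrt K}l\min\big\{2^{\tau-t}p_t^{-1/2},\ 2^{(1-2\alpha)(\tau-t)}p_t^{-1/2-\alpha}\big\}.$$

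For $t>\tau$, use the first entry of the minimum and $1/p_t\le6(1+t-\tau)^2$. These entries sum to at most $C$. For $t\le\tau$, use the second entry.

- If $\alpha<1/2$, use $1/p_t\le6(1+t)^2$. The sum is at most $C_\alpha2^{(1-2\alpha)\tau}=C_\alpha(l/K)^{1/2-\alpha}$.
- If $\alpha=1/2$, use $1/p_t\le6(1+\tau)$. The sum is at most $6(1+\tau)^2$.
- If $\alpha>1/2$, use $1/p_t\le6(1+\tau-t)^2$. The sum is at most $C_\alpha$.

In each case, the entries sum to at most $C_\alpha\Psi_\alpha(l/K)$. ∎

## C Proofs of Theorem 3.4 and Corollary 3.5

### C.1 Upper bound

Let $P_j=\sum_{i\le j}\pi_iQ_i$, and define

$$\Gamma_j=\sum_{a\le j}\big\|\mathbb E\mu(m_a^{(j)}P_j)-\pi_a\mu(Q_a)\big\|,$$

so that $\Gamma_1=0$. At step $j$, write $c_a=m_a^{(j-1)}$ and

$$\epsilon_a=\mathbb E\big[\mu(c_aq^aP_j)-\pi_j\mu(c_aQ_j)\big].$$

Conditionally on the earlier steps, $c_a$ is fixed and the new labelled points are i.i.d. Apply Proposition 4.2 with an independent test pair of the same law. Since $P_j$ has mass at most one, we obtain $\|\epsilon_a\|\le\beta$.

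By (4), $P_j=P_{j-1}+\pi_jQ_j$ and $\sum_ac_a=1$,

$$\mathbb E\mu(m_a^{(j)}P_j)=\mathbb E\mu(c_aP_{j-1})-\epsilon_a\quad(a<j),\qquad\mathbb E\mu(m_j^{(j)}P_j)=\pi_j\mu(Q_j)+\sum_{a<j}\epsilon_a.$$

Thus $\Gamma_j\le\Gamma_{j-1}+2(j-1)\beta$, and so $\Gamma_J\le J^2\beta$. ∎

### C.2 Lower bound

We use a hypercube of alternatives, as in Assouad's method. Fix $1\le r\le l$ with $w_r>0$.

Choose $x_0,\dots,x_r$ so that the parallelepiped spanned by their features has at least half the supremum of such volumes. This supremum is positive because $w_r>0$. Let $L_i$ be the span of the features other than $\phi(x_i)$. Replacing $x_i$ by an arbitrary point at most doubles the volume, so

$$\operatorname{dist}(\phi(x_i),L_i)\ge\tfrac12\sup_x\operatorname{dist}(\phi(x),L_i)\ge w_r/2.\tag{13}$$

Take $\pi_1=\pi_2=1/2$, and set any other generators equal to $\delta_{x_0}$. Let $p=1/(8l)$. For $\omega\in\{-1,1\}^r$ and $1\le i\le r$, give $x_i$ mass $p(1+\omega_i)$ under $Q_1$ and mass $p(1-\omega_i)$ under $Q_2$. Put the remaining mass at $x_0$. The mixture $P$ does not depend on $\omega$, so knowing it gives no information about $\omega$.

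Let $a_i(\omega)=\mathbb Em_1(x_i)$. Flipping $\omega_i$ changes each of the two generators by at most $2p$ in total variation. It therefore changes the law of the samples, and hence $a_i$, by at most $4pl=1/2$. For uniform $\omega$, it follows that $|\mathbb E_\omega[\omega_ia_i(\omega)]|\le1/4$.

The bias vector of the first component has the form

$$V(\omega)=p\sum_{i=1}^r\Big(a_i(\omega)-\frac{1+\omega_i}2\Big)\phi(x_i)+\gamma(\omega)\phi(x_0)$$

for a scalar $\gamma(\omega)$. In $\mathbb E_\omega[\omega_iV(\omega)]$, the coefficient of $\phi(x_i)$ has absolute value at least $p/4$. By (13), this vector has norm at least $pw_r/8$. Bessel's inequality gives

$$\max_\omega\|V(\omega)\|^2\ge\sum_{i=1}^r\big\|\mathbb E_\omega[\omega_iV(\omega)]\big\|^2\ge\frac{r\,w_r^2}{(64l)^2}.\qquad∎$$

### C.3 Proof of Corollary 3.5

Assumption 3.3 holds with $\alpha=1/2$ and $K=K_l$, which gives the upper bound.

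If $K_l=1$, apply Theorem 3.4(b) with $r=1$. Otherwise $K_l=(r+1)w_r^2\le2rw_r^2$ for some $1\le r<l$, and we apply it with that $r$. The lower bound follows from $w_1\le1$ and $64\sqrt2<91$. ∎

## D Proofs for Section 5

### D.1 Proof of Corollary 5.1

The bias never exceeds $2$, so in the upper bounds we may ignore values of $l$ below a constant.

**Gaussian kernel on the ball.** A feature map for $k_G$ has coordinates

$$e^{-|x|^2/(2\sigma^2)}\frac{x^\gamma}{\sigma^{|\gamma|}\sqrt{\gamma!}},\qquad\gamma\in\mathbb N^d.$$

Keeping the degrees $|\gamma|<n$ uses at most $n^d$ coordinates. The squared error is a Poisson tail probability, at most $\sigma^{-2n}/n!$. Thus $(r+1)w_r$ is bounded, and Theorem 3.4(a) applies with $\alpha=1$ and constant $K$. Part (b) with $r=1$ gives the matching lower bound.

**Widths of the energy kernel.** Since $\|\phi(x)-\phi(y)\|^2=|x-y|/2$, the features of a net give $w_r\le C_d(r+1)^{-1/(2d)}$.

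For the converse we use a standard Fourier estimate (cf. Ball, 1992). Take $2r+2$ points $x_i$ of the ball separated by $h\ge c_d(r+1)^{-1/d}$. Let $\nu=\sum_ia_i\delta_{x_i}$ with $\sum_ia_i=0$. The function $|x|$ is a constant multiple of $\int(1-\cos\langle\xi,x\rangle)|\xi|^{-d-1}d\xi$, so

$$\|\mu(\nu)\|^2=c_d\int|\hat\nu(\xi)|^2|\xi|^{-d-1}\,d\xi.$$

Let $\chi$ be a nonzero smooth function supported in the open ball of radius $1/2$, and put $\chi_h=\chi(\cdot/h)$. Then $|\hat\chi_h(\xi)|^2\le C_dh^{d-1}|\xi|^{-d-1}$. The translates of $\chi_h$ by the $x_i$ have disjoint supports, so Plancherel's theorem gives

$$h^d\|\chi\|_2^2\sum_ia_i^2=\|\nu*\chi_h\|_2^2\le C_dh^{d-1}\|\mu(\nu)\|^2.$$

Hence $\|\mu(\nu)\|^2\ge c_dh\sum_ia_i^2$.

Now let $\dim L\le r$. The vectors $a$ with $\sum_ia_i=0$ and $\mu(\nu)\perp L$ form a space of dimension at least $r+1$. Consider the map sending $a\in\mathbb R^{2r+2}$ to the projection of $\sum_ia_i\phi(x_i)$ onto $L^\perp$. Its squared Hilbert–Schmidt norm satisfies

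$$\sum_i\operatorname{dist}^2(\phi(x_i),L)\ge(r+1)c_dh.$$

It follows that $w_r\asymp(r+1)^{-1/(2d)}$. Theorem 3.4(b) with $r=l$ gives the lower bound for every $d$. Part (a) with $\alpha=1/(2d)$ gives the upper bound for $d\ge2$.

**Energy kernel for $d=1$.** Here a simpler rule avoids the logarithm. Draw $l$ labelled points from the mixture. Give $x$ the label of its left neighbour, cyclically, with ties broken by independent uniform marks.

Sort the test point and the samples as $x_1\le\dots\le x_N$, where $N=l+1$. Let $z_i$ indicate label $j$, and put $z_0=z_N$. By exchangeability, the bias vector of component $j$ is $1/N$ times the expectation of

$$\sum_{i=1}^N(z_{i-1}-z_i)\phi(x_i)=\sum_{i<N}(z_i-z_N)\big(\phi(x_{i+1})-\phi(x_i)\big).$$

The increments on the right are orthogonal, and their squared norms sum to at most one. Hence $b_l\le J/(l+1)$.

**Gaussian kernel on $\mathbb R^d$.** Distant points give arbitrarily many nearly orthonormal features, so $w_r=1$ for all $r$. Apply part (a) with $K=l$ and $\alpha=1$, and part (b) with $r=l$.

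**Rank $D$.** Here $w_r=0$ for $r\ge D$, so part (a) applies with $K=D$ and $\alpha=1$. For $D$ orthonormal features, $w_r^2\ge1-r/D$. Part (b) with $r=\lfloor D/2\rfloor$ gives the matching lower bound. ∎

### D.2 Proof of Corollary 5.2

The case $N=1$ is trivial. Otherwise take $\mathcal X=\{1,\dots,N\}$, $\phi(i)=v_i$, $c=1$, $J=2$ and $l=N-1$. Assumption 3.3 holds with $\alpha=1$ and $K=\min\{D,l\}$.

Given $z$, order the pairs $(i,z_i)$ uniformly at random. Use the first as the test pair, and take the inputs of Algorithm 1 from the following ones. Define

$$g_i=\mathbb E[q_T(i)\mid X=i].$$

This number lies in $[0,1]$ and depends only on $z_{-i}$. Proposition 4.2 gives

$$\frac1N\Big\|\sum_i(g_i-z_i)v_i\Big\|\le\frac{C\sqrt D}{N-1}.$$

For optimality, take $N=D$ orthonormal vectors and uniform $z$. Each $z_i$ is independent of $g_i(z_{-i})$, so the expected squared norm is at least $D/4$. ∎
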